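\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\K}{\mathcal K}
\newcommand{\Pb}{\mathcal P}
\newcommand{\St}{\mathcal S}
\newcommand{\Lg}{\mathcal L}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title[Linear convergence without solvability]{The global linear convergence rate of the proximal generalized ADMM for separable programs that need not have a solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Peng, Liu, Zhang and Yao proved that the proximal and doubly proximal generalized alternating direction methods of multipliers (P-GADMM and DP-GADMM) converge linearly on convex programs that have a solution and whose subdifferentials are piecewise linear. We remove the assumption that a solution exists, and we allow both functions to be weakly convex. Under an explicit bound on the penalty parameter, which is void for convex data, every sequence of iterates either approaches a uniform motion along a half-line at a linear rate, or grows exponentially. If the primal velocity is zero, the primal iterates converge linearly to a KKT point of the problem with least constraint violation. In all other cases that problem is unbounded below. For convex data we compute the velocity and prove the Q-linear estimate of Peng et al.\ for every instance, including infeasible and unbounded ones.

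\noindent\textbf{Keywords.} Global linear convergence rate; Generalized alternating direction method of multipliers; Piecewise linear multifunction; Infeasible and unbounded problems; Weak convexity.}

\section{Introduction}

This paper concerns the linearly constrained separable model
\[
\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y, \tag{1.1}
\]
with $A\in\mathbb R^{\ell\times n}$, $B\in\mathbb R^{\ell\times m}$, nonempty polyhedra $\mathcal X,\mathcal Y$, and piecewise linear-quadratic functions $f,g$. The model may be infeasible or unbounded. Both functions may be nonsmooth and only weakly convex, so all quadratic programs, convex or not, are covered.

Given $\alpha\in(0,2)$, $\beta>0$ and positive semidefinite matrices $G_1,G_2$, the doubly proximal generalized ADMM (DP-GADMM) updates $u^k=(x^k,y^k,\lambda^k)$ by
\[
\left\{\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f(x)-\ip{\lambda^k}{Ax}+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\Big\},\\
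y^{k+1}&=\operatorname*{argmin}_{y\in\mathcal Y}\Big\{g(y)-\ip{\lambda^k}{By}+\tfrac\beta2\|\alpha r^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{G_2}^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta\big(\alpha r^k+B(y^{k+1}-y^k)\big),
\end{aligned}\right. \tag{1.2}
\]
where $r^k=Ax^{k+1}+By^k-b$. The scheme comes from Fang et al.\ [2]. It is the P-GADMM when $G_2=0$, the generalized ADMM of Eckstein and Bertsekas [3] when $G_1=G_2=0$, and the classical ADMM when also $\alpha=1$.

Extending work of Yang and Han [4], Peng, Liu, Zhang and Yao [1, Theorems 3.1 and 4.1] obtained the estimate
\[
\dist^2_{H_\alpha}(u^{k+1},\mathcal U^*)\le\tau\dist^2_{H_\alpha}(u^k,\mathcal U^*),\qquad 0<\tau<1. \tag{1.3}
\]
Here $\mathcal U^*$ is the set of KKT points and $H_\alpha$ is recalled in Section 4. They assume that $f,g$ are convex with piecewise linear subdifferentials, that $G_1\succ0$, that either $G_2\succ0$ or $G_2=0$ with $B$ of full column rank, and that (1.1) has a solution. Wang, Li and Xiao [5], following Han, Sun and Zhang [6], later allowed semidefinite proximal terms under a calmness condition. They too need a KKT point.

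Less is known when no solution exists. For convex problems, Raghunathan and Di Cairano [7] and Banjac et al.\ [8] showed how the ADMM detects infeasibility in the limit. Banjac [9] and Bauschke and Moursi [10] described the drift and the shadow sequence of the Douglas--Rachford method. Kohlberg [11] proved that every nonexpansive piecewise affine map has an invariant half-line. Linear rates were obtained by Chiche and Gilbert [12] for the augmented Lagrangian method on infeasible convex quadratic programs. For linear programs they were obtained by Applegate et al.\ [13] for the primal-dual hybrid gradient method under nondegeneracy, and by Lu and Yang [14] for a restarted Halpern variant without it. These arguments rest on convexity or nonexpansiveness. The nonconvex theory treats feasible problems, for instance with a smooth block [15, 16], with an additional smoothing sequence [17, 18], or locally [19].

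We determine the behaviour of (1.2) with no assumption of feasibility, boundedness or nondegeneracy. Theorem 3.1 shows that, for every $\beta$ in the convex case and for large $\beta$ in the weakly convex case,
\[
\text{either}\quad u^k=u^\infty+kU+O(\tau^k)\qquad\text{or}\qquad\liminf_{k\to\infty}\tau^k\|u^k\|>0.
\]
The factor $\tau<1$ does not depend on $u^0$. The velocity $U$ lies in a finite set and shows in what way (1.1) fails to be solvable. Thus the iterates cannot cycle, spiral outwards at bounded speed, or grow at an intermediate rate. We know of no earlier result of this kind for nonconvex problems. Since the iteration is not nonexpansive, even the existence of $\lim u^k/k$ requires a new argument. We obtain it from the potential of a Tikhonov regularization with parameter $1/k$, which is almost homogeneous in $(u^k,k)$.

Section 2 fixes the assumptions and notation, and Section 3 proves the main theorem. Section 4 extends (1.3) to all convex instances. Section 5 gives examples, and Section 6 concludes.

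\section{Preliminaries}

We set $f=+\infty$ outside $\mathcal X$ and $g=+\infty$ outside $\mathcal Y$. Put $w=(x,y)$, $F(w)=f(x)+g(y)$, $C=(A\ \ B)$, $G=\diag(G_1,G_2)$, $\omega=\min\{\alpha,2-\alpha\}$ and
\[
D=\diag\big(A^\top A+\tfrac1\beta G_1,\ B^\top B+\tfrac1\beta G_2\big),\qquad M=\diag\big(G_1+\tfrac\beta\alpha A^\top A,\ G_2\big). \tag{2.1}
\]
We write $\|w\|_G^2=\ip{w}{Gw}$ also for semidefinite matrices. A proper function is piecewise linear-quadratic (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. A multifunction is piecewise linear if its graph is a finite union of polyhedra.

\hd{Condition (A).} $D\succ0$, the functions $f$ and $g$ are PLQ, and $F+\frac\mu2\|\cdot\|_D^2$ is convex for some $\mu\ge0$.

\medskip
The relation $\xi\in\partial F(w)$ then means that $w\in\dom F$ and
\[
F(w')\ge F(w)+\ip{\xi}{w'-w}-\tfrac\mu2\|w'-w\|_D^2\qquad\text{for all }w', \tag{2.2}
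\]
and $\partial F=\partial f\times\partial g$. A proper closed convex function is PLQ if and only if its subdifferential is piecewise linear [20, Proposition 12.30]. Hence $\partial F$ is piecewise linear, and the assumptions of [1] imply Condition (A) with $\mu=0$.

Let the nonempty polyhedra $\Omega_j=\{w:Z_jw\le e_j\}$ have union $\dom F$, with $F(w)=\frac12\ip{w}{Q_jw}+\ip{l_j}{w}+\text{const}$ on $\Omega_j$ and $Q_j$ symmetric. Choose $L\ge0$ with $Q_j\preceq LD$ for all $j$. A \emph{cell} is a nonempty set consisting of the points of one $\Omega_j$ at which exactly a given set of rows of $Z_j$ is active. It is relatively open in a translate of the null space $S$ of those rows. So, for $w$ in the cell, $\xi\in\partial F(w)$ and $\eta\in S$,
\[
\ip{\xi-Q_jw-l_j}{\eta}=0,\qquad-\mu\|\eta\|_D^2\le\ip{\eta}{Q_j\eta}\le L\|\eta\|_D^2. \tag{2.3}
\]
Choose $\sigma\ge1$ such that, whenever $S$ is the null space of a (possibly empty) set of rows of some $Z_j$, every $r\in CS$ equals $C\nu$ for some $\nu\in S$ with $\|\nu\|_D\le\sigma\|r\|$.

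\hd{Condition (B).}
\[
\sigma^2\Big(\frac\mu\beta+\frac L\beta\sqrt{\frac\mu\beta}\Big)<10^{-6}\omega^2. \tag{2.4}
\]

Both conditions are in force from now on. Condition (B) always holds if $\mu=0$. If $G/\beta$ is kept fixed, then $\mu,L,\sigma$ do not depend on $\beta$, $b$ or $u^0$, and (B) holds for all large $\beta$. It implies $\beta>\mu$, so the subproblems in (1.2) are strongly convex.

The set $C(\dom F)-b$ is closed and convex. Let $r^*$ be its element of least norm. The \emph{problem with least constraint violation} is
\[
\min\{F(w):Cw=b+r^*\}. \tag{2.5}
\]
It is always feasible, and it is (1.1) when (1.1) is feasible. Otherwise $r^*$ certifies infeasibility, since $\ip{r^*}{Cw-b}\ge\|r^*\|^2>0$ on $\dom F$.

\hd{Normalization.} Theorems are stated in the original variables. In the lemmas and in all proofs we replace $w$ by $D^{1/2}w$ and divide $F$, $G$ and $\lambda$ by $\beta$. This preserves (1.2), divides $\mu$ and $L$ by $\beta$, and gives
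\[
\beta=1,\qquad G_1+A^\top A=I,\qquad G_2+B^\top B=I. \tag{2.6}
\]
By (2.4) we can fix $\rho>0$ with $\mu\le\rho^2$ and $\sigma^2\rho(\rho+L)\le10^{-6}\omega^2$. Put
\[
\chi=\sigma\sqrt{3(\rho+L)/\rho}\ge1,\quad\kappa=\frac1{400\rho^2};\qquad\text{then}\quad\rho\le\frac\omega{1000},\quad\rho\chi\le\frac\omega{500}. \tag{2.7}
\]
If $W=(W_x,W_y)$ and $CW=0$, then $\|W\|^2=\|W\|_G^2+2\|AW_x\|^2$, and therefore
\[
\|W\|_M^2\ge\tfrac14\|W\|^2. \tag{2.8}
\]
For $z=(w,\lambda)$ let $\K(z)=(\partial F(w)-C^\top\lambda)\times\{Cw-b\}$. This multifunction is piecewise linear, and its zeros are the KKT points of (1.1).

\hd{Lemma 2.1} (Robinson [21]). \emph{Let $\mathcal T$ be a piecewise linear multifunction and $v^*$ a point. There are $c,\delta_0>0$ such that, if $v\in\mathcal T(z)$ and $\|v-v^*\|\le\delta_0$, then some $z^*\in\mathcal T^{-1}(v^*)$ satisfies $\|z-z^*\|\le c\|v-v^*\|$.}

\hd{Lemma 2.2.} \emph{(i) Let $U=(W,\Lambda)$, and suppose that $v=(s,r)\in\K(z+tU)$ for all $t\ge t_0$. Then $CW=0$, and $F(w+tW)$ is affine in $t\ge t_0$ with slope $\ip sW$. Moreover $\hat v\in\K(\hat z+tU)$ for all $t\ge t_0+1/\alpha$, where}
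\[
\hat z=z-\tfrac1\alpha(W_x,0,0),\qquad\hat v=(\hat s,\hat r)=v-\tfrac1\alpha(A^\top\Lambda,\,0,\,AW_x). \tag{2.9}
\]
\emph{(ii) For every $R$ there is $c_R$ with the following property. If $v\in\K(z)$ and $\|v\|\le R$, then some $\zeta$ satisfies $\|z-\zeta\|\le c_R$ and $v\in\K(z+t\zeta)$ for all $t\ge-1$.}

\emph{Proof.} (i) Since $r$ is constant, $CW=0$. Applying (2.2) at both $w+tW$ and $w+t'W$ gives
\[
|F(w+t'W)-F(w+tW)-(t'-t)\ip sW|\le\tfrac\mu2(t'-t)^2\|W\|^2,
\]
so the derivative is always $\ip sW$. For the last claim, use the inclusion for $\partial f$ at the parameter $t-1/\alpha$ and that for $\partial g$ at $t$.

(ii) The part of the graph of $\K$ with $\|v\|_\infty\le R$ is a finite union of polyhedra. Each is the sum of a polytope and its recession cone, and the recession vectors have the form $(\zeta,0)$. Decompose $(z,v)$ accordingly. \qed

\section{The linear convergence rate of the DP-GADMM without solvability}

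For $k\ge1$ put
\[
\begin{gathered}
w^k=(x^{k+1},y^k),\qquad z^k=(w^k,\lambda^k),\qquad d^k=(p^k,q^k)=(x^{k+1}-x^k,\,y^k-y^{k-1}),\\
s^k=-Gd^k-(A^\top r^k,0),\qquad v^k=(s^k,r^k).
\end{gathered} \tag{3.1}
\]
The optimality conditions in (1.2) say that $v^k\in\K(z^k)$. We mark index $k+1$ by $+$, omit index $k$, and write $\Delta a=a^+-a$. Then
\[
\begin{gathered}
s=-Gd-(A^\top r,0),\qquad s^+=-Gd^+-(A^\top r^+,0),\\
\Delta w=d^+,\qquad\Delta\lambda=-\alpha r-Bq^+,\qquad\Delta r=Cd^+.
\end{gathered} \tag{3.2}
\]

We shall compare the iterates with three auxiliary problems. Call a triple $\Pb=(\Phi,a,\varepsilon)$ \emph{admissible} if
\begin{itemize}
\item $\Phi$ is separable in $x,y$, and $\Phi+\frac\mu2\|\cdot\|^2$ is convex;
\item $\Phi$ is PLQ, with pieces of the form $\{Z_jw\le e_j'\}$ and Hessians at most $(L+\rho)I$;
\item either $\varepsilon>0$, or $\varepsilon=0$ and $a\in C(\dom\Phi)$.
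\end{itemize}
It represents the problem of minimizing $\Phi(w)+\iota_\varepsilon(Cw-a)$, where $\iota_\varepsilon=\|\cdot\|^2/(2\varepsilon)$ and $\iota_0$ is the indicator function of $\{0\}$. Its KKT map is
\[
\K_\Pb(z)=(\partial\Phi(w)-C^\top\lambda)\times\{Cw-a+\varepsilon\lambda\}.
\]
For a pair $(z,v)$ with $v=(s,r)\in\K_\Pb(z)$, define $\Psi=2\Pi-\Lg$, where
\[
\begin{aligned}
\Lg&=\Phi(w)-\ip{\lambda}{Cw-a}-\tfrac\varepsilon2\|\lambda\|^2,\\
\Pi&=\min_{w'}\big\{\Phi(w')+\iota_\varepsilon(Cw'-a)+\ip{s}{w-w'}+\tfrac\rho2\|w-w'\|^2\big\}.
\end{aligned} \tag{3.3}
\]
Let $\bar w$ be the unique minimizer in (3.3). The function $\Psi$ and part (ii) below adapt the potential and the global dual error bound of Zhang and Luo [17, 18]. Part (iv) follows the error bound method of Luo and Tseng [22].

\hd{Lemma 3.1.} \emph{Let $\Pb$ be admissible.}

\emph{(i) $\Lg\le\Pi\le\Psi$ and $\Pi\ge\Phi(\bar w)-\|s\|^2/(2\rho)$.}

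\emph{(ii) $\|w-\bar w\|\le\chi\|r\|$.}

\emph{(iii) Any two pairs $(z,v)$, $(z^+,v^+)$ in the graph of $\K_\Pb$ satisfy}
\[
\Delta\Psi\le\ip{s}{\Delta w}+\ip{r^+}{\Delta\lambda}+2\big(\|\Delta s\|+\rho\|\Delta w\|\big)\big(\chi\|r\|+\|\Delta w\|\big). \tag{3.4}
\]

\emph{(iv) Let $\varepsilon=0$. Then $\Phi$ takes finitely many values at the zeros of $\K_\Pb$, and there are $c,\delta_0>0$ with two properties. Zeros at distance at most $\delta_0$ from each other have the same value. If $\|v\|\le\delta_0$, then some zero $z^*$ satisfies $\|z-z^*\|\le c\|v\|$ and $|\Psi-\Phi(w^*)|\le c\|v\|^2$.}

\emph{Proof.} (i) Insert in (3.3) the inequality (2.2) for $\Phi$ with $\xi=s+C^\top\lambda$, and the inequality $\iota_\varepsilon(e)\ge-\ip\lambda e-\frac\varepsilon2\|\lambda\|^2$. Since $\rho\ge\mu$, this gives $\Pi\ge\Lg$, and hence $\Psi\ge\Pi$. The last bound follows by completing the square.

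(ii) The function $\varphi(w')=\Phi(w')+\ip{s}{w-w'}+\frac\rho2\|w-w'\|^2$ is strongly convex. For $\theta\in[0,1]$ let $w(\theta)$ minimize $\varphi(w')+\iota_\varepsilon(Cw'-a-\theta r)$. Then $w(0)=\bar w$. Also $w(1)=w$, because $C^\top\lambda\in\partial\varphi(w)$ and $Cw-a-r=-\varepsilon\lambda$. For fixed $\varphi,a,r$, it suffices to bound $\|w(1)-w(0)\|$ for all $\varepsilon>0$. Indeed, when $\varepsilon=0$ both endpoint problems are feasible, and their solutions are the limits of the penalized solutions.

For $\varepsilon>0$ the path $w(\theta)$ is continuous. Suppose that $w(\theta)$ and $w(\theta')$ lie in one cell of $\Phi$, with subspace $S$ and Hessian $Q$. Then $e=w(\theta)-w(\theta')\in S$ satisfies
\[
\ip{(Q+\rho I)e}{\eta}+\varepsilon^{-1}\ip{Ce-(\theta-\theta')r}{C\eta}=0\qquad(\eta\in S).
\]
Choose $\nu\in S$ such that $C\nu$ is the projection of $(\theta-\theta')r$ onto $CS$ and $\|\nu\|\le\sigma|\theta-\theta'|\|r\|$. Taking $\eta=e-\nu$ gives $\ip{(Q+\rho I)e}{e-\nu}\le0$. By the Cauchy--Schwarz inequality for $Q+\rho I$ on $S$, we get $(\rho-\mu)\|e\|^2\le(L+2\rho)\|\nu\|^2$. Hence $\|e\|\le\chi|\theta-\theta'|\|r\|$.

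Taking closures, we cover $[0,1]$ by finitely many closed sets on each of which the path is $\chi\|r\|$-Lipschitz. Every $\theta'$ near enough to a given $\theta$ shares one of these sets with it. So the largest $\theta$ with $\|w(\theta)-w(0)\|\le\theta\chi\|r\|$ is $1$.

(iii) Put $h=w-\bar w$. Using $\bar w$ as a trial point for $\Pi^+$ gives
\[
\Delta\Pi\le\ip{s}{\Delta w}+\ip{\Delta s}{h+\Delta w}+\rho\ip{h}{\Delta w}+\tfrac\rho2\|\Delta w\|^2.
\]
In $\Lg$, change first $w$ and then $\lambda$. Weak convexity in $w$ and concavity in $\lambda$ give
\[
\Delta\Lg\ge\ip{s}{\Delta w}-\tfrac\mu2\|\Delta w\|^2-\ip{r^+}{\Delta\lambda}.
\]
Combine these with (ii) and $\mu\le\rho$.

(iv) By (2.2), two zeros satisfy $|\Phi(w^*)-\Phi(w^{**})|\le\frac\mu2\|w^*-w^{**}\|^2$. So $\Phi$ is constant on each of the finitely many polyhedra forming the zero set, and close zeros have equal values. Lemma 2.1 provides $z^*$. Finally,
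\[
\begin{aligned}
-\ip{\lambda-\lambda^*}{r}-\tfrac\mu2\|w-w^*\|^2&\le\Lg-\Phi(w^*)\le\Pi-\Phi(w^*)\\
&\le\ip{s}{w-w^*}+\tfrac\rho2\|w-w^*\|^2,
\end{aligned}
\]
and both ends are $O(\|v\|^2)$. \qed

\medskip
A \emph{state} of $\Pb$ is a triple $(z,v,d)$ with $v\in\K_\Pb(z)$ and $d=(p,q)\in\mathbb R^{n+m}$. Its energy and potential are
\[
E=\alpha\|r\|^2+\|d\|_G^2,\qquad V=\Psi+\kappa E.
\]
Two states are \emph{$\delta$-consecutive} if each relation in (3.2) holds with an error of norm at most $\delta$.

\hd{Lemma 3.2.} \emph{Two $\delta$-consecutive states of an admissible triple satisfy}
\[
\begin{gathered}
\|s\|\le\sqrt{E/\omega}+\delta,\qquad\|v\|+\|d^+\|+\|\Delta z\|=O(\sqrt E+\delta),\\
V^+\le V-\tfrac14E+O(\delta^2),
\end{gathered} \tag{3.5}
\]
\emph{with constants depending only on $\alpha,\rho,\chi$.}

\emph{Proof.} By (2.6), the matrix $(G_1^{1/2}\ \ A^\top)$ has orthonormal rows and $G_2\preceq I$. Hence $\|Gd+(A^\top r,0)\|^2\le\|d\|_G^2+\|r\|^2\le E/\omega$, which gives the first bound.

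Now let $\delta=0$ and put $J^2=\|\Delta d\|_G^2+\|\Delta r\|^2$. The same argument gives $\|\Delta s\|\le J$. Weak convexity of the two blocks, applied to the subgradients $s+C^\top\lambda$ and $s^++C^\top\lambda^+$, yields
\[
\begin{aligned}
\ip{\Delta\lambda}{Bq^+}-\ip{G_2\Delta q}{q^+}&\ge-\mu\|q^+\|^2,\\
\ip{\Delta\lambda-\Delta r}{Ap^+}-\ip{G_1\Delta p}{p^+}&\ge-\mu\|p^+\|^2.
\end{aligned} \tag{3.6}
\]
By (3.2), (2.6) and the Cauchy--Schwarz inequality,
\[
\begin{aligned}
(1-\mu)\|q^+\|^2&\le\ip{G_2q}{q^+}-\alpha\ip{r}{Bq^+}\le\sqrt{2E}\,\|q^+\|,\\
(1-\mu)\|p^+\|^2&\le\ip{G_1p}{p^+}-\ip{\alpha r+2Bq^+}{Ap^+}\le(\sqrt{2E}+2\|q^+\|)\|p^+\|.
\end{aligned}
\]
Young's inequality gives $(1-2\mu)\|q^+\|^2\le2E$ and $(1-2\mu)\|p^+\|^2\le6E+6\|q^+\|^2$. As $\mu\le10^{-6}$, we obtain $\|d^+\|^2\le21E$. Thus $\|d^+\|\le5\sqrt E$, and the second bound follows.

The sum of the inequalities (3.6) reads $\alpha\ip{r}{\Delta r}+\|\Delta r\|^2+\ip{G\Delta d}{d^+}\le\mu\|d^+\|^2$. Twice its left side is $\Delta E+(2-\alpha)\|\Delta r\|^2+\|\Delta d\|_G^2$, so
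\[
\Delta E\le-\omega J^2+50\mu E. \tag{3.7}
\]
For $\mu=0$ this is a form of the known monotonicity of successive differences, see [2]. Next, (3.2) gives
\[
\ip{s}{\Delta w}+\ip{r^+}{\Delta\lambda}=-E-\ip{Gd}{\Delta d}-\ip{(1+\alpha)r+Bq^+}{\Delta r}\le-E+9J\sqrt{E/\omega}.
\]
Together with (3.4) and (3.7), this yields
\[
\Delta V\le-E+21\chi J\sqrt{E/\omega}-\kappa\omega J^2+\Big(\frac{10\rho\chi}{\sqrt\omega}+50\rho+50\kappa\mu\Big)E.
\]
By (2.7), the bracket is at most $\frac1{50}+\frac1{20}+\frac18<\frac14$, and
\[
21\chi J\sqrt{E/\omega}\le\tfrac14E+441\chi^2J^2/\omega\le\tfrac14E+\kappa\omega J^2.
\]
Hence $\Delta V\le-E/2$.

Finally let $\delta>0$. The vectors $r,r^+,s,s^+,G^{1/2}d,d^+,\Delta w,\Delta\lambda$ are all $O(\delta+\sqrt E+\|d^+\|)$. Inequality (3.4) and weak convexity still hold exactly, and every term above is a product of two such vectors or of their norms. So each use of (3.2) adds an error $O(\delta(\delta+\sqrt E+\|d^+\|))$. The bound $\|d^+\|^2\le21E$ then becomes $\|d^+\|\le5\sqrt E+O(\delta)$. The last estimate becomes $\Delta V\le-E/2+O(\delta\sqrt E+\delta^2)\le-E/4+O(\delta^2)$. \qed

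\medskip
The first auxiliary problem is the quadratic part of (1.1) at infinity. It separates bounded speed from exponential growth.

\hd{Lemma 3.3.} \emph{There is $\gamma>1$, independent of $u^0$, such that one of the following holds.}

\emph{(i) The sequences $v^k$ and $z^{k+1}-z^k$ are bounded.}

\emph{(ii) $\liminf\gamma^{-k}\|u^k\|>0$, and some $W$ with $CW=0$ satisfies $\lim_{t\to\infty}t^{-2}F(w+tW)<0$ for all $w\in\dom F$.}

\emph{Proof.} For $w\in\dom F$ put $F_\infty(W)=\lim_{t\to\infty}t^{-2}F(w+tW)$. This is $+\infty$ unless $W$ is a recession direction of $\dom F$. In that case the half-line eventually stays in one $\Omega_j$, so $Z_jW\le0$ and the limit is $\frac12\ip{W}{Q_jW}$. The limit does not depend on $w$, because $|F(w')-F(w'')|\le c(1+\|w'\|+\|w''\|)\|w'-w''\|$ on $\dom F$. Thus $F_\infty$ is PLQ with pieces $\{Z_jW\le0\}$ and Hessians $Q_j$. Separability and weak convexity pass to the limit, so $\Pb_\infty=(F_\infty,0,0)$ is admissible.

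If a half-line $(w,\xi)+t(W,\Xi)$, $t\ge0$, lies in the graph of $\partial F$, then $\Xi\in\partial F_\infty(W)$. To see this, apply (2.2) at $w+tW$ with $w'=w+tW'$, divide by $t^2$ and let $t\to\infty$. Decomposing the polyhedra of the graph as in Lemma 2.2, we find that every point of the graph of $\partial F$ is within a fixed distance of the graph of $\partial F_\infty$.

Replace $(w^k,s^k+C^\top\lambda^k)$ by such a nearby point, and keep $\lambda^k$ and $d^k$. This gives $O(1)$-consecutive states of $\Pb_\infty$, with energies $E_k$ and potentials $V_k$. By Lemma 3.2,
\[
V_{k+1}\le V_k-\tfrac14E_k+O(1). \tag{3.8}
\]
For $\Pb_\infty$, the graph of the KKT map is a cone, and $F_\infty$ and $\Psi$ are positively homogeneous of degree two. The finitely many values in Lemma 3.1(iv) are therefore zero, and scaling gives $|\Psi|\le c\|v\|^2$ on the whole graph. Thus $|V_k|=O(E_k+1)$. With (3.8) we obtain
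\[
V_{k+1}\le V_k-\eta|V_k|+c_1,
\]
where $\eta\in(0,1)$ and $c_1>0$ do not depend on $u^0$. In particular $V_k\le\max\{V_1,c_1/\eta\}$.

If $V_k\ge-2c_1/\eta$ for all $k$, then $V_k$ is bounded. By (3.8) so is $E_k$, and (i) follows from (3.5).

Otherwise $V_{k+1}\le(1+\eta/2)V_k<0$ from some index on. Since $\kappa\ge1/(\rho\omega)$, Lemma 3.1(i) and (3.5) give $F_\infty(\bar w^k)\le V_k+O(1)$, where $C\bar w^k=0$. So $W=\bar w^k$ has the required property for large $k$, and $\|\bar w^k\|^2$ grows at least like $(1+\eta/2)^k$. By Lemma 3.1(ii), $\|\bar w^k\|=O(1+\|w^k\|)$. Also $\|w^k\|=O(1+\|u^k\|)$, because $x^{k+1}$ is a Lipschitz function of $u^k$. This proves (ii) with $\gamma^2=1+\eta/2$. \qed

\medskip
We now view the iterates from a frame moving with a velocity $U=(W,\Lambda)$, where $CW=0$. With $\hat v^k$ as in (2.9), put
\[
\begin{gathered}
\tilde v^k=(\tilde s^k,\tilde r^k)=\hat v^k+(MW,\Lambda/\alpha),\qquad\tilde d^k=(\tilde p^k,\tilde q^k)=d^k-W,\\
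E_k(U)=\alpha\|\tilde r^k\|^2+\|\tilde d^k\|_G^2.
\end{gathered} \tag{3.9}
\]
Thus $\tilde r^k=r^k+(\Lambda-AW_x)/\alpha$. Since $AW_x=-BW_y$, the relations (3.2) become
\[
\begin{gathered}
\tilde s^k=-G\tilde d^k-(A^\top\tilde r^k,0),\qquad w^{k+1}-w^k-W=\tilde d^{k+1},\\
\lambda^{k+1}-\lambda^k-\Lambda=-\alpha\tilde r^k-B\tilde q^{k+1},\qquad\tilde r^{k+1}-\tilde r^k=C\tilde d^{k+1}.
\end{gathered} \tag{3.10}
\]
The next lemma is the main step. It says that the current velocity is close to the mean velocity $z^k/k$ most of the time. The rescaling is in the spirit of self-similar energy estimates for parabolic equations [23].

\hd{Lemma 3.4.} \emph{In case (i) of Lemma 3.3, there are $U^k=(W^k,\Lambda^k)=z^k/k+O(1/k)$ with $CW^k=0$ such that $\sum_kE_k(U^k)/k<\infty$.}

\emph{Proof.} Let $\zeta^k$ be given by Lemma 2.2(ii) for $(z^k,v^k)$, and put $U^k=\zeta^k/k$. Then $U^k=z^k/k+O(1/k)$ is bounded, $CW^k=0$, and $U^{k+1}-U^k=O(1/k)$. Form $\hat z^k,\hat v^k,\tilde v^k,\tilde d^k$ with $U=U^k$. By Lemma 2.2(i),
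\[
\hat v^k\in\K(\hat z^k+tU^k)\qquad\text{for all }t\ge1/\alpha-k. \tag{3.11}
\]
For large $k$ the triple
\[
\Pb_k=\Big(F+\frac1{2k}\|\cdot\|_M^2,\ b,\ \frac1{\alpha k}\Big)
\]
is admissible, and $\K_{\Pb_k}(z)=\K(z)+(Mw,\lambda/\alpha)/k$. Hence (3.11) with $t=0$ defines a state $\St_k$ of $\Pb_k$ at the point $\hat z^k$. With $t=1$ it defines a state $\St_k'$ of $\Pb_{k+1}$ at $\hat z^k+U^k$. In both we take $d=\tilde d^k$, and in both the residual is $\tilde v^k+O(1/k)$. By (3.10), the states $\St_k'$ and $\St_{k+1}$ are $O(1/k)$-consecutive. Lemma 3.2 gives
\[
V(\St_{k+1})\le V(\St_k')-\tfrac14E_k(U^k)+O(1/k). \tag{3.12}
\]
We claim that
\[
V(\St_k)=O(k),\qquad V(\St_k')\le(1+1/k)V(\St_k)+O(1/k). \tag{3.13}
\]
Say that a pair of quantities $X,X'$ \emph{scales} if $X=O(k)$ and $X'=(1+1/k)X+O(1/k)$. The energies of $\St_k,\St_k'$ scale, because they are bounded and differ by $O(1/k)$.

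Consider $\Lg$. The points $\hat z^k$ and $\hat z^k+U^k$ scale, and $Cw-b$ has the same bounded value $\hat r^k$ at both. So the terms $\|w\|_M^2/(2k)$, $\ip{\lambda}{Cw-b}$ and $\|\lambda\|^2/(2\alpha k)$ scale, with $k$ replaced by $k+1$ for $\St_k'$. By (3.11) and Lemma 2.2(i), $F(\hat w^k+tW^k)$ is affine in $t$ with a bounded slope $a_k$. At $t=1/\alpha-k$ the argument is bounded, and hence so is the value. Therefore
\[
F(\hat w^k+tW^k)=(k+t)a_k+b_k,\qquad a_k,b_k=O(1). \tag{3.14}
\]
So the values of $F$ scale as well, and with them $\Lg(\St_k),\Lg(\St_k')$.

Consider $\Pi$. Let $\bar w$ be the minimizer for $\St_k$, and let $s$ be the first residual of $\St_k$. By Lemma 3.1(ii), $h=\hat w^k-\bar w$ is bounded. With $\bar\lambda=-\alpha k(C\bar w-b)$, the optimality condition for $\bar w$ reads
\[
\big(s+\rho h-M\bar w/k,\ \hat r^k-Ch\big)\in\K(\bar w,\bar\lambda),
\]
and the left side is bounded. Lemma 2.2 therefore gives $\bar W=\bar w/k+O(1/k)=W^k+O(1/k)$ with $C\bar W=0$, such that $F(\bar w+t\bar W)$ has the form (3.14).

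Use $\bar w+\bar W$ as a trial point for $\Pi(\St_k')$, and compare the terms with those of $\Pi(\St_k)$. The terms $F$ and $\|\cdot\|_M^2/(2k)$ scale as before. The penalty $\frac{\alpha k}2\|C\bar w-b\|^2$ is $O(k)$ and is multiplied by exactly $1+1/k$. The remaining terms $\ip sh+\frac\rho2\|h\|^2$ are bounded and change by $O(1/k)$. This proves (3.13).

Combining (3.12) and (3.13), we get
\[
\frac{V(\St_{k+1})}{k+1}\le\frac{V(\St_k)}k-\frac{E_k(U^k)}{4(k+1)}+O(1/k^2).
\]
Since $V(\St_k)/k$ is bounded, summation completes the proof. \qed

\hd{Lemma 3.5.} \emph{There is a finite set $\mathcal D$, independent of $u^0$, such that in case (i) of Lemma 3.3 the sequence $z^k/k$ converges to some $U=(W,\Lambda)\in\mathcal D$. Moreover $CW=0$ and $\liminf E_k(U)=0$.}

\emph{Proof.} Consider a cell with subspace $S$ and coefficients $Q,l$, and fix a point $w_0$ in it. Put
\[
\mathcal N=\{(W,\Lambda):W\in S,\ CW=0,\ QW-C^\top\Lambda\perp S\}.
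\]
Consider the following linear system for $(W,\Lambda)\in\mathcal N$: for all $(W',\Lambda')\in\mathcal N$,
\[
\tfrac1\alpha\ip{\Lambda}{\Lambda'}-\ip{MW}{W'}=\ip{w_0}{QW'-C^\top\Lambda'}+\ip{l}{W'}+\ip{b}{\Lambda'}. \tag{3.15}
\]
We show that it has at most one solution. Let $(W,\Lambda)$ solve the homogeneous system. Testing with $(0,\Lambda')$, $\Lambda'\perp CS$, gives $\Lambda\in CS$. Let $\nu$ be the shortest vector in $S$ with $C\nu=\Lambda$. Then $\nu\perp W$ and $\|\nu\|\le\sigma\|\Lambda\|$. Since $\ip{QW}{W}=\ip{\Lambda}{CW}=0$ and $Q+\mu I$ is positive semidefinite on $S$,
\[
\|\Lambda\|^2=\ip{(Q+\mu I)W}{\nu}\le\sqrt{\mu(L+\mu)}\,\sigma\|W\|\|\Lambda\|\le10^{-3}\omega\|W\|\|\Lambda\|.
\]
Testing with $(W,\Lambda)$ itself and using (2.8) gives $\|\Lambda\|^2=\alpha\|W\|_M^2\ge\omega\|W\|^2/4$. Hence $W=0$ and $\Lambda=0$. Let $\mathcal D$ be the finite set of solutions of (3.15) over all cells.

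Use the notation of the proof of Lemma 3.4. Suppose that $E_k(U^k)\to0$ and $U^k\to U$ along a subsequence. We claim that $U\in\mathcal D$. We may assume that all $\hat w^k$ of the subsequence lie in one cell. By (2.3) and (3.11),
\[
\hat w^k-w_0\in S,\qquad\hat s^k+C^\top\lambda^k-Q\hat w^k-l\perp S,\qquad\hat r^k=C\hat w^k-b.
\]
Dividing by $k$ and passing to the limit shows that $U\in\mathcal N$. The same relations show that $\ip{\hat s^k}{W'}-\ip{\hat r^k}{\Lambda'}$ equals the right side of (3.15). Since $\tilde v^k\to0$, we have $\hat v^k\to-(MW,\Lambda/\alpha)$, and the claim follows.

Lemma 3.4 gives $\liminf E_k(U^k)=0$, so $\mathcal D\ne\emptyset$. Fix $\epsilon>0$ and let $\mathcal I=\{k:\dist(U^k,\mathcal D)\ge\epsilon\}$. By the claim, $E_k(U^k)$ is bounded away from zero for large $k\in\mathcal I$. Hence $\sum_{k\in\mathcal I}1/k<\infty$. It follows that infinitely many indices lie outside $\mathcal I$, and that $\sum_{k\in\mathcal I}\|U^{k+1}-U^k\|<\infty$. Comparing $U^k$ with the last preceding term whose index lies outside $\mathcal I$, we get $\limsup\dist(U^k,\mathcal D)\le\epsilon$.

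Thus $\dist(U^k,\mathcal D)\to0$. As $\mathcal D$ is finite and $U^{k+1}-U^k\to0$, the sequence $U^k$ converges to some $U\in\mathcal D$. Finally, $E_k(U)-E_k(U^k)\to0$. \qed

\medskip
We can now prove the main result.

\hd{Theorem 3.1.} \emph{Let Conditions (A) and (B) hold. There are $\tau\in(0,1)$ and a finite set $\mathcal D$, both independent of $u^0$, such that every sequence generated by (1.2) satisfies exactly one of the following alternatives.}

\smallskip
\emph{\textbf{(I)} There are $u^\infty$ and $U=(W,\Lambda)\in\mathcal D$ with $CW=0$ such that}
\[
u^k=u^\infty+kU+O(\tau^k).
\]
\emph{For all large $t$, the point $u^\infty+(1-\frac1\alpha)(W_x,0,0)+tU$ is a KKT point of}
\[
\min\Big\{F(w)+\ip{MW}{w}:\ Cw=b-\frac{\Lambda}{\alpha\beta}\Big\}. \tag{3.16}
\]
\emph{If $W=0$, then $\Lambda=-\alpha\beta r^*$, so (3.16) is problem (2.5). If $W\ne0$, then (2.5) is unbounded below.}

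\smallskip
\emph{\textbf{(II)} $\liminf\tau^k\|u^k\|>0$, and some $W$ with $CW=0$ satisfies $\lim_{t\to\infty}t^{-2}F(w+tW)<0$ for all $w\in\dom F$. In particular (2.5) is unbounded below.}

\smallskip
\emph{Proof.} The alternatives exclude each other. Case (ii) of Lemma 3.3 gives (II) for every $\tau\ge1/\gamma$. Assume case (i), and let $U$ be the limit in Lemma 3.5. From now on, (2.9) and (3.9) are formed with this fixed $U$, and $E_k=E_k(U)$.

\emph{The rate.} Write the graph of $\K$ as a finite union of polyhedra. Since $(z^k,v^k)/k\to(U,0)$, every polyhedron containing $(z^k,v^k)$ for infinitely many $k$ has $(U,0)$ as a recession direction. So there is $k_0$ such that $v^k\in\K(z^k+tU)$ for all $k\ge k_0$ and $t\ge0$.

Let $\Pb_U=(F+\ip{MW}{\cdot},\,b-\Lambda/\alpha,\,0)$. For $k_0\le k\le N$ consider
\[
\big(\hat z^k+(N-k+1/\alpha)U,\ \tilde v^k,\ \tilde d^k\big). \tag{3.17}
\]
By Lemma 2.2(i), the first two components form a pair in the graph of $\K_{\Pb_U}$. The triple $\Pb_U$ is admissible, because $\liminf\|\tilde r^k\|=0$ and $C(\dom F)$ is closed. For fixed $N$, the states (3.17) are $0$-consecutive by (3.10), and their energies $E_k$ do not depend on $N$. If $V_{k,N}$ denotes their potentials, Lemma 3.2 gives
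\[
\sum_{j=k}^{N-1}E_j\le4(V_{k,N}-V_{N,N}),\qquad\|\tilde v^k\|+\|z^{k+1}-z^k-U\|=O(\sqrt{E_k}). \tag{3.18}
\]
By Lemma 3.1(iv), whenever $E_k$ is small enough there is a KKT point of $\Pb_U$ within $c\sqrt{E_k}$ of the point in (3.17), and its objective value $\phi_{k,N}$ satisfies $|V_{k,N}-\phi_{k,N}|\le cE_k$. The constant $c\ge1$ and the meaning of ``small enough'' depend only on $\Pb_U$, and the values $\phi_{k,N}$ lie in a fixed finite set.

Fix one such index $k$, and let $N\to\infty$ through such indices, which is possible since $\liminf E_N=0$. Then (3.18) gives $\sum E_j<\infty$, so $E_j\to0$. Hence, for all $j$ beyond an index independent of $N$, the KKT points attached to $j$ and $j+1$ are so close that $\phi_{j,N}=\phi_{j+1,N}$. For large $k$, (3.18) now yields $\sum_{j=k}^{N-1}E_j\le4c(E_k+E_N)$.

Letting $N\to\infty$, we see that the tails $R_k=\sum_{j\ge k}E_j$ satisfy $R_k\le4c(R_k-R_{k+1})$. Thus $E_k=O(\tau^{2k})$ with $\tau^2=1-1/(4c)$. Since $\mathcal D$ is finite, one $\tau\in[1/\gamma,1)$ serves for all $u^0$. By (3.18), $z^k=z^\infty+kU+O(\tau^k)$. This is the asserted expansion, with $u^\infty=z^\infty-(W_x,0,0)$.

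\emph{The limiting half-line.} Since $\tilde v^k\to0$, the sequence $v^k$ has a limit $v^\infty$. Let $\Gamma$ be a polyhedron of the graph of $\K$ that contains $(z^k,v^k)$ for infinitely many $k$. For these $k$, the points $(z^k-kU,v^k)$ lie in the polyhedron $\Gamma-\mathbb R_+(U,0)$, and hence so does their limit. Therefore
\[
v^\infty\in\K(z^\infty+tU)\qquad\text{for all large }t. \tag{3.19}
\]
By Lemma 2.2(i), $-(MW,\Lambda/\alpha)\in\K(\hat z^\infty+tU)$ for all large $t$. This is the assertion about (3.16).

\emph{The case $W=0$.} Here $C^\top(\lambda^\infty+t\Lambda)\in\partial F(w^\infty)$ for all large $t$. Dividing (2.2) by $t$ and letting $t\to\infty$ gives $\ip{\Lambda}{C(w'-w^\infty)}\le0$ on $\dom F$. As $Cw^\infty-b=-\Lambda/\alpha$, this says that $-\Lambda/\alpha$ is the projection of $0$ onto $C(\dom F)-b$. So $\Lambda=-\alpha r^*$.

\emph{The case $W\ne0$.} For the admissible triple $(F,b+r^*,0)$, the points $\hat z^\infty+tU$ have the constant residual $(s,r)=(-MW,\,-\Lambda/\alpha-r^*)$. Since $r^*+r\in C(\dom F)-b$, we have $\ip{r^*}{r}\ge0$, and hence $\ip r\Lambda\le-\alpha\|r\|^2$. By (3.4), (2.7) and (2.8), increasing $t$ by one changes $\Psi$ by at most
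\[
-\|W\|_M^2-\alpha\|r\|^2+2\rho\chi\|r\|\|W\|+2\rho\|W\|^2\le\Big(-\frac14+\frac{\rho^2\chi^2}\alpha+2\rho\Big)\|W\|^2\le-\frac15\|W\|^2.
\]
By Lemma 3.1(i), $F$ tends to $-\infty$ along the corresponding points $\bar w$, which are feasible for (2.5). \qed

\hd{Corollary 3.1.} \emph{Let Conditions (A) and (B) hold, and let (2.5) be bounded below, as it is when $\mathcal X$ and $\mathcal Y$ are bounded. Then, from every starting point, $(x^k,y^k)$ converges R-linearly to the primal part of a KKT point of (2.5), and $(\lambda^k-\lambda^{k+1})/(\alpha\beta)$ converges R-linearly to $r^*$.}

\hd{Remark 3.1.} Theorem 3.1 applies to the DP-GADMM and the P-GADMM of [1]. If $A$ and $B$ have full column rank, it also applies to the generalized and the classical ADMM. The constant in $O(\tau^k)$ depends on $u^0$. For nonconvex data the limit in Corollary 3.1 need not be a global minimizer.

\section{The Q-linear convergence rate for convex data}

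In this section $\mu=0$, so every $\beta>0$ is allowed. Let $T$ be the map $u^k\mapsto u^{k+1}$, and let $F0^+$ be the recession function of $F$. The norm used in [1] is
\[
\|u\|_{H_\alpha}^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\tfrac1{\alpha\beta}\|\lambda+\beta By\|^2-2\ip{\lambda}{By}.
\]
It is positive definite if $G_1\succ0$ and $D\succ0$. The following lemma is the contraction inequality of [2], written for two arbitrary points.

\hd{Lemma 4.1.} \emph{Write $u'-u''=(x,y,\lambda)$, $Tu'-Tu''=(x^+,y^+,\lambda^+)$ and $e=Ax^++By$. Then}
\[
\|Tu'-Tu''\|_{H_\alpha}^2\le\|u'-u''\|_{H_\alpha}^2-\|x^+-x\|_{G_1}^2-\|y^+-y\|_{G_2}^2-(2-\alpha)\|e\|^2.
\]

\emph{Proof.} Since $\lambda^++By^+=\lambda+By-\alpha e$, the quantity $\|Tu'-Tu''\|_{H_\alpha}^2-\|u'-u''\|_{H_\alpha}^2$ equals
\[
\|(x^+,y^+)\|_G^2-\|(x,y)\|_G^2-2\ip{\lambda-e}{Ax^+}-2\ip{\lambda^+}{By^+}-(2-\alpha)\|e\|^2.
\]
Monotonicity of $\partial f$ and $\partial g$ gives $\ip{\lambda-e}{Ax^+}\ge\ip{G_1(x^+-x)}{x^+}$ and $\ip{\lambda^+}{By^+}\ge\ip{G_2(y^+-y)}{y^+}$. Substituting these proves the lemma. \qed

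\hd{Theorem 4.1.} \emph{Let Condition (A) hold with $\mu=0$, and put}
\[
W=\operatorname*{argmin}_{CW'=0}\big\{F0^+(W')+\tfrac12\|W'\|_M^2\big\},\quad U=(W,-\alpha\beta r^*),\quad\mathcal U=\{u:Tu=u+U\}.
\]
\emph{(i) Alternative (I) of Theorem 3.1 holds with this $U$ for every $u^0$, and $\mathcal U\ne\emptyset$. Problem (1.1) has a solution if and only if $U=0$, and then $\mathcal U=\mathcal U^*$.}

\emph{(ii) Let $G_1\succ0$, and let either $G_2\succ0$ or $G_2=0$. For every $u^0$ there is $\tau'\in(0,1)$ such that}
\[
\dist_{H_\alpha}^2(u^{k+1},\mathcal U)\le\tau'\dist_{H_\alpha}^2(u^k,\mathcal U) \tag{4.1}
\]
\emph{for all $k\ge1$, and also for $k=0$ when $G_2\succ0$.}

\emph{Proof.} (i) Alternative (II) is impossible, because $F$ has an affine minorant. Let $(W,\Lambda)$ denote for the moment the velocity in (I), and let $(w,\lambda)+t(W,\Lambda)$, $t\ge0$, be KKT points of (3.16). By Lemma 2.2(i), $F(w+tW)=F(w)-t\|W\|_M^2$. So (2.2) at $w+tW$ reads
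\[
F(w')\ge F(w)-\ip{MW}{w'-w}+\ip{\lambda+t\Lambda}{C(w'-w)}.
\]
Letting $t\to\infty$ gives $\ip{\Lambda}{C(w'-w)}\le0$ on $\dom F$, and hence $\Lambda=-\alpha r^*$ as before. Taking $t=0$ gives $F0^+(W')\ge-\ip{MW}{W'}$ on $\ker C$, with equality at $W$. So $W$ is the stated minimizer, which is unique by (2.8).

Let $\mathcal Z=\K^{-1}(v^\infty)$, with $v^\infty=(s^\infty,r^\infty)$ as in (3.19). This is the KKT set of a convex program, so it is closed and convex. It contains a half-line with direction $U$, and hence $\mathcal Z+U\subseteq\mathcal Z$. Passing to the limit in (3.2) gives
\[
s^\infty=-GW-(A^\top r^\infty,0),\qquad\Lambda=-\alpha r^\infty-BW_y. \tag{4.2}
\]
Let $z\in\mathcal Z$ and $u=z-(W_x,0,0)$. By (4.2), the inclusion for $\partial f$ at $z$ and that for $\partial g$ at $z+U$ are the optimality conditions showing that $Tu=u+U$. Thus
\[
\emptyset\ne\mathcal Z-(W_x,0,0)\subseteq\mathcal U. \tag{4.3}
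\]
If $U=0$, then $u^\infty$ is a KKT point of (1.1). Conversely, if (1.1) has a solution, then $r^*=0$, and $W=0$ by Theorem 3.1. The fixed points of $T$ are exactly the KKT points.

(ii) By Lemma 4.1, $\mathcal U$ is the fixed point set of the nonexpansive map $u\mapsto Tu-U$, so it is closed and convex. By (4.3) it contains a half-line with direction $U$, and hence $\mathcal U+U\subseteq\mathcal U$. For $u\in\mathcal U$, the multiplier update and (4.2) give $A(x+W_x)+By-b=r^\infty$. Apply Lemma 4.1 to $u^k$ and its $H_\alpha$-projection onto $\mathcal U$. This gives
\[
\begin{gathered}
\dist_{H_\alpha}^2(u^{k+1},\mathcal U)\le\dist_{H_\alpha}^2(u^k,\mathcal U)-\Theta_k,\\
\Theta_k=\|x^{k+1}-x^k-W_x\|_{G_1}^2+\|y^{k+1}-y^k-W_y\|_{G_2}^2+(2-\alpha)\|r^k-r^\infty\|^2.
\end{gathered} \tag{4.4}
\]
We claim that there are $c>1$ and $\delta>0$ such that $\dist_{H_\alpha}^2(u^k,\mathcal U)\le c\Theta_k$ whenever $\Theta_k\le\delta$.

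If $G_2\succ0$, then $\|Tu^k-u^k-U\|^2=O(\Theta_k)$, and the claim follows from Lemma 2.1 for the piecewise linear map $T-I$. If $G_2=0$ and $k\ge1$, then $\|v^k-v^\infty\|^2$ and $\|z^k-(W_x,0,0)-u^k\|^2$ are $O(\Theta_k)$. The claim then follows from Lemma 2.1 for $\K$ and from (4.3).

If $\Theta_k>\delta$, then (4.4) gives $\dist_{H_\alpha}^2(u^k,\mathcal U)\le\delta^{-1}\dist_{H_\alpha}^2(u^0,\mathcal U)\,\Theta_k$. So (4.1) holds with $\tau'=1-1/\max\{c,\delta^{-1}\dist_{H_\alpha}^2(u^0,\mathcal U)\}$. \qed

\hd{Remark 4.1.} When (1.1) has a solution, (4.1) is the estimate (1.3) of [1, Theorems 3.1 and 4.1], counted from $k=1$ for the P-GADMM. Theorem 4.1 proves it in the same norm and for the same parameters without that hypothesis. In particular, $u^{k+1}-u^k$ converges linearly to a vector that contains both the certificate of unboundedness $W$ and the certificate of infeasibility $-\alpha\beta r^*$. No nondegeneracy as in [13] and no restarts as in [14] are needed.

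\hd{Remark 4.2.} The formula for $U$ is the counterpart for (1.2) of the decomposition of the Douglas--Rachford displacement vector in [9, 10], and (3.16) corresponds to the normal problem used in [10]. In the setting of Theorem 4.1(ii), the existence of an invariant half-line also follows from [11]. That route is closed when $\mu>0$, as Example 5.1 shows.

\section{Examples}

The following examples have $n=m=1$ and can be solved by hand.

\hd{Example 5.1} (all cases occur in one problem). Let $\ell=1$, $A=B=0$, $b=1$, $G_1=G_2=\beta$ and $g=0$. Let $f(x)=-x^2/2$ for $x\le1$ and $f(x)=1/2-x$ for $x\ge1$. Then $\mu=\sigma=1$ and $L=0$, so (B) holds for large $\beta$. For $x^0<0$ we have $x^k=(\beta/(\beta-1))^kx^0$, which is case (II). For $x^0=0$ we obtain (I) with $W=0$, and for $x^0>0$ we obtain (I) with $W=(1/\beta,0)$. The velocity thus depends on $u^0$, so $T$ is not nonexpansive in any norm.

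If $f$ is replaced by $e^{-x}$, then $x^k\to\infty$ while $x^{k+1}-x^k\to0$. So the PLQ assumption cannot be dropped, even for convex data.

\hd{Example 5.2} (drifting multipliers on a feasible problem). Let $\ell=1$, $A=1$, $B=-1$, $b=0$, $G=0$ and $\alpha=\beta=1$. Take $f(x)=\mu x^2/2-x$ and $g(y)=-\mu y^2/2$ with small $\mu>0$. For $k\ge1$ one finds $\lambda^k=\mu y^k$, $x^{k+1}=y^k+1/(1+\mu)$ and $y^{k+1}=y^k+1/(1-\mu^2)$. Hence $U=(1,1,\mu)/(1-\mu^2)$, although $r^*=0$. For nonconvex data, the identity $\Lambda=-\alpha\beta r^*$ can therefore fail when $W\ne0$.

\hd{Example 5.3} (a bound like (B) is needed). Let $A=(1,0)^\top$, $B=(\cos\theta,\sin\theta)^\top$, $b=0$, $G=0$, $\beta=1$, $f(x)=-\mu x^2/2$ and $g=0$, with small $\theta>0$. Then $L=0$ and $\sigma^2=1/(1-\cos\theta)$. For $k\ge1$, the vector $a^k=\lambda^k+By^k$ satisfies $a^{k+1}=(I-\alpha P)a^k$, where
\[
P=\frac{AA^\top(I-2BB^\top)}{1-\mu}+BB^\top,\qquad\operatorname{tr}P=\frac{2\sin^2\theta-\mu}{1-\mu},\qquad\det P=\frac{\sin^2\theta}{1-\mu}.
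\]
For $\mu=(2-\alpha)\sin^2\theta$, the matrix $I-\alpha P$ has determinant $1$ and trace in $(-2,2)$. It is therefore similar to a nontrivial rotation. If $a^1\ne0$, the iterates are bounded and do not converge, so neither (I) nor (II) holds. Here $\sigma^2\mu/\beta=(2-\alpha)(1+\cos\theta)<4$. Thus, for fixed $\alpha$ and $L=0$, Condition (B) is sharp up to a constant factor.

\section{Conclusions}

The linear convergence of the P-GADMM and the DP-GADMM on piecewise linear-quadratic problems does not depend on the existence of a solution. For convex data, the Q-linear estimate of [1] holds for every instance once the KKT set is replaced by the set on which the iteration is the translation by $U$. For weakly convex data and a large penalty parameter, the iterates approach a half-line at a linear rate unless they grow exponentially, and exponential growth requires a feasible direction of negative curvature. We have not optimized the constant $10^{-6}$ in Condition (B) or its dependence on $\alpha$ and $L$.

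\begin{thebibliography}{99}
\bibitem{1} J. W. Peng, D. X. Liu, X. Q. Zhang and J. C. Yao, The global linear convergence rate of the proximal version of the generalized alternating direction method of multipliers for separable convex programming, arXiv:2202.09610.
\bibitem{2} E. X. Fang, B. S. He, H. Liu and X. M. Yuan, Generalized alternating direction method of multipliers: new theoretical insights and applications, Math. Program. Comput., 7 (2015), 149--187.
\bibitem{3} J. Eckstein and D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program., 55 (1992), 293--318.
\bibitem{4} W. H. Yang and D. R. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, SIAM J. Numer. Anal., 54 (2016), 625--640.
\bibitem{5} H. Wang, P. Li and Y. Xiao, On the linear convergence rate of generalized ADMM for convex composite programming, arXiv:2206.03649.
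\bibitem{6} D. R. Han, D. F. Sun and L. W. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, Math. Oper. Res., 43 (2018), 622--637.
\bibitem{7} A. U. Raghunathan and S. Di Cairano, ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection, arXiv:1411.7288.
\bibitem{8} G. Banjac, P. Goulart, B. Stellato and S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, J. Optim. Theory Appl., 183 (2019), 490--519.
\bibitem{9} G. Banjac, On the minimal displacement vector of the Douglas--Rachford operator, Oper. Res. Lett., 49 (2021), 197--200.
\bibitem{10} H. H. Bauschke and W. M. Moursi, On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems, Math. Oper. Res., 49 (2024), 58--77.
\bibitem{11} E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, Math. Oper. Res., 5 (1980), 366--372.
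\bibitem{12} A. Chiche and J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, J. Convex Anal., 23 (2016), 425--459.
\bibitem{13} D. Applegate, M. D\'iaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, SIAM J. Optim., 34 (2024), 459--484.
\bibitem{14} H. Lu and J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.
\bibitem{15} Y. Wang, W. Yin and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, J. Sci. Comput., 78 (2019), 29--63.
\bibitem{16} A. Themelis and P. Patrinos, Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results, SIAM J. Optim., 30 (2020), 149--181.
\bibitem{17} J. Zhang and Z. Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, SIAM J. Optim., 30 (2020), 2272--2302.
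\bibitem{18} J. Zhang and Z. Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, arXiv:2006.16440.
\bibitem{19} X. Xie, L. Yang and Q. Li, Local convergence analysis of ADMM for nonconvex composite optimization, arXiv:2603.20751.
\bibitem{20} R. T. Rockafellar and R. J-B Wets, Variational Analysis, Springer, Berlin, 1998.
\bibitem{21} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud., 14 (1981), 206--214.
\bibitem{22} Z. Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim., 2 (1992), 43--54.
\bibitem{23} Y. Giga and R. V. Kohn, Asymptotically self-similar blow-up of semilinear heat equations, Comm. Pure Appl. Math., 38 (1985), 297--319.
\end{thebibliography}
\end{document}
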